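# Fewer Rounds from Unequal Workers: Proportional Sampling with Signed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportional sampling adapts distributed stochastic gradient descent (SGD) to heterogeneous hardware. Each worker uses a mini-batch proportional to its speed, and its model receives a weight proportional to that mini-batch. We ask whether other weights allow an unequal cluster to communicate less than an equal one.

Consider Local-SGD with $N$ workers, $T\ge N^5$ iterations, a convex objective with a Lipschitz third derivative, and gradient noise with a bounded third moment and a Lipschitz covariance. With nonnegative weights, or with a single batch size, linear speedup takes $\Theta(N^{3/2}T^{1/2})$ communication rounds. With at least two batch sizes and real weights, it takes $\Theta(N^{4/3}T^{1/3})$ rounds. An optimal rule subtracts the harmonic mean from every batch size, so the slowest workers receive negative weight. With more derivatives and more batch sizes, the optimal exponent of $T$ tends to $1/4$. Adding outer momentum gives $O(N^{4/9}T^{1/9})$ rounds with two batch sizes, compared with $(NT)^{1/4}$ for accelerated mini-batch SGD and FedAc.

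## 1 Introduction

Periodic communication saves time only if the local models remain useful between two communications. Even when all workers sample from the same distribution, a local model acquires a bias, because gradient noise passes through a nonlinear update. Averaging reduces the variance of the local models but leaves this bias in place. The bias therefore limits the communication period.

In their work on CoCoD-SGD, Shen et al. (2019) proposed proportional sampling for workers of unequal speeds. Worker $i$ uses a batch size $M_i$ proportional to its computation capability, and the models are merged with weights $M_i/\sum_jM_j$. They proved a linear iteration speedup in the total capability. In this sense, unequal hardware does no harm.

Proportional sampling has a further property. All workers take the same number of steps with the same learning rate, so they simulate the *same deterministic trajectory at different, known noise levels*. Proportional weights are designed to minimize variance and make no other use of this property. This raises a question:

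> Which weights minimize the communication needed for linear speedup, and can unequal workers do strictly better than equal ones?

We answer it for convex objectives. The bias of a local model is approximately a polynomial in $1/M_i$, and signed weights can cancel that polynomial. The main difficulty is that the useful periods $k$ have $\gamma k\to\infty$, where $\gamma$ is the learning rate, and no strong convexity is available to damp errors.

Our contributions are as follows.

- We prove a dimension-free expansion of the bias in the inverse batch size that remains valid for long periods.
- We show that two batch sizes reduce the rounds needed by Local-SGD from $N^{3/2}T^{1/2}$ to $N^{4/3}T^{1/3}$. Only the averaging weights change.
- We prove that both orders are tight, over all constant learning rates and all admissible weights. We also identify $N^{3/4}T^{1/4}$ as the limit of what further smoothness and further batch sizes can achieve.
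- With outer momentum we obtain $O(N^{4/9}T^{1/9})$ rounds. The exponent of $T$ approaches $1/10$ with more derivatives and batch sizes.

## 2 Related work

For smooth convex objectives, Local-SGD has linear speedup with $O(N^{3/2}T^{1/2})$ rounds (Khaled et al., 2020; Woodworth et al., 2020). Glasgow et al. (2022) identified the iterate bias as the obstruction and proved a matching lower bound using a piecewise quadratic objective. Our lower bounds use infinitely differentiable objectives and allow unequal batches and signed weights.

With a Lipschitz Hessian, Yuan and Ma (2020) obtained the same round count for Local-SGD, and $\tilde O(\max\{(NT)^{1/4},N^{1/2}T^{1/6}\})$ for their accelerated method FedAc. Accelerated mini-batch SGD uses $O((NT)^{1/4})$ rounds, which is essentially optimal under smoothness and bounded variance alone (Woodworth et al., 2021). We improve these counts by assuming one more derivative than FedAc and a regular noise covariance. Like those methods, we evaluate each sample once. Methods that assume smooth individual losses and evaluate one sample at several points can remove the polynomial dependence on $T$ (Wang et al., 2017; Dahan et al., 2026). We claim no improvement in that stronger oracle model.

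Cancelling bias by combining sample sizes is the idea of the jackknife (Quenouille, 1956; Schucany et al., 1971). Two distributed uses of extrapolation are closest to ours. Zhang et al. (2013) correct a one-shot average of empirical minimizers by subsampling. Mangold et al. (2025) combine two runs of federated averaging to reduce its stationary bias. Both rely on strong convexity, at least near the optimum. We extrapolate across the workers of a single run, in every round.

Three proof ingredients are borrowed: the telescoping expansion of Talay and Tubaro (1990), the control of third derivatives by convexity used by Nesterov (2021), and the acceleration argument of Beck and Teboulle (2009). Outer Nesterov momentum is also used in DiLoCo (Douillard et al., 2023).

## 3 Algorithm

### 3.1 Preliminary

#### 3.1.1 Problem Definition

We minimize $f(x)=\mathbb E_\xi f(x,\xi)$ over $\mathbb R^d$. All workers sample from the same distribution. The batch sizes $M_i$ belong to a fixed set $\mathcal M$ of $m$ positive integers. Each size is used by at least $\alpha N$ workers, for a fixed $\alpha>0$. The total capability $\sum_iM_i$ is therefore of order $N$.

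#### 3.1.2 Notations

- $R$ is the number of rounds, $k$ is the period, $T=kR$, and $\tau=\gamma k$.
- $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear map.
- $Z(x,\xi)=\nabla f(x,\xi)-\nabla f(x)$ is the gradient noise.
- $\Phi_t(x)$ is the result of $t$ exact gradient steps of size $\gamma$ from $x$.
- $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $\mathcal M$, $\alpha$ and the smoothness order $p$.

### 3.2 Proportional Sampling with Signed Weights

Weights have **order $s$** if $|w_i|\le C/N$ and

$$
\sum_iw_i=1,\qquad \sum_i\frac{w_i}{M_i^{\,j}}=0\quad\text{for all integers }1\le j<s/2. \tag{1}
$$

There are three natural choices.

- **Proportional weights** $M_i/\sum_jM_j$ have order 2.
- **Harmonic weights** have order 4 when $m\ge2$:
$$
w_i=\frac{M_i-M_H}{\sum_j(M_j-M_H)},\qquad M_H=\frac{N}{\sum_j1/M_j}. \tag{2}
$$
The denominator is at least $cN$, since the arithmetic mean exceeds the harmonic mean.
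- **Lagrange weights** have order $2m$. If $N_M$ workers use batch size $M$, they are
$$
w_i=\frac1{N_{M_i}}\prod_{M\in\mathcal M\setminus\{M_i\}}\frac{M_i}{M_i-M}.
$$

> **Algorithm 1**
>
> **Input:** $\hat x_0$, $\gamma$, $k$, $R$, and weights summing to one. Set $z_1=\hat x_0$.
>
> For $r=1,\dots,R$:
> 1. Worker $i$ sets $x^i_{r,0}=z_r$ and takes $k$ SGD steps with batch size $M_i$ and learning rate $\gamma$.
> 2. One AllReduce computes $\hat x_r=\sum_iw_ix^i_{r,k}$.
> 3. **Option I:** $z_{r+1}=\hat x_r$. **Option II:** $z_{r+1}=\hat x_r+\frac{r-1}{r+2}(\hat x_r-\hat x_{r-1})$.
>
> **Output:** Option I returns $x_{\rm out}=\frac1R\sum_{r=1}^R\hat x_r$. Option II runs one more round from $\hat x_R$ with learning rate $\gamma/R$ and returns the merged model.

Workers restart from a common model, so we do not use the stale correction of CoCoD-SGD. Computation and communication can still be overlapped by alternating between two independent runs, each communicating while the other computes. This changes our guarantees only by constant factors.

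## 4 Theoretical Analysis

We first give the upper bounds and then the lower bounds. All proofs are in the appendix.

**Definition 1.** A choice of parameters has *$A$-linear speedup* if $\mathbb Ef(x_{\rm out})-f^*\le A/\sqrt{NT}$ on every problem satisfying Assumption 1.

### 4.1 Main Results

**Assumption 1.** Fix an integer $p\ge3$.

1. **Convexity:** $f$ is convex and has a minimizer $x^*$ with $\|\hat x_0-x^*\|\le1$.
2. **Smoothness:** $f\in C^{p+1}$ and $\|\nabla^jf\|\le1$ for $2\le j\le p+1$.
3. **Unbiased estimation:** samples are independent, $\mathbb EZ(x,\xi)=0$, and $\mathbb E\|Z(x,\xi)\|^p\le1$.
4. **Regular moments:** for $2\le n<p$ and every $n$-linear form $\mathcal L$ of norm at most one, the function $x\mapsto\mathbb E\,\mathcal L[Z(x,\xi),\dots,Z(x,\xi)]$ is $C^{p-n}$, with these derivatives bounded by one.

Any finite bounds can be reduced to one by rescaling $x$ and $f$. For $p=3$, item 4 concerns only the covariance. Logistic regression with bounded features and a finite minimizer satisfies the rescaled assumption for every $p$.

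Put $a=1$ for Option I and $a=2$ for Option II.

**Theorem 1.** Under Assumption 1, let $\gamma\le1$ and let the weights have integer order $s$, with $2\le s\le p$. Then

$$
\mathbb Ef(x_{\rm out})-f^*\le C\left(\frac1{\tau R^a}+\frac1{R^{3a-1}}\right)\left(1+\frac{R^{2a-1}\gamma\tau}{N}+R^{2a}\gamma^s(1+\tau)^{2s-1}\right).
$$

Tuning the learning rate gives the number of rounds.

**Corollary 2.** Let $3\le s\le\min\{p,2m\}$ and $T\ge N^5$. Use weights of order $s$ and $\gamma=R^{1-a}\sqrt{N/T}$. Algorithm 1 has $C$-linear speedup for $R_a\le R\le2R_a$, where

$$
R_1=\big(N^{3s-1}T^{s-1}\big)^{\frac1{4s-6}},\qquad R_2=\big(N^{3s-1}T^{s-1}\big)^{\frac1{10s-12}}.
$$

Rounding $T$ down to a multiple of $R$ affects only the constant.

**Remark 1** (two batch sizes). For $s=3$ the weights (2) suffice. They give $R_1=N^{4/3}T^{1/3}$ and $R_2=N^{4/9}T^{1/9}$.

**Remark 2** (cost in variance). The weights (2) satisfy $\sum_iw_i^2/M_i=1/\sum_j(M_j-M_H)$. In the heterogeneous experiment of Shen et al., eight workers use batch size 64 and eight use 32. Their weights become $1/4$ and $-1/8$, and this variance factor grows ninefold. The gain is therefore asymptotic: a constant factor in samples buys a power of $T$ in communication.

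**Remark 3** (homogeneous environment). An equal cluster can obtain the same rates by halving the batch size on half of its workers.

### 4.2 Communication Complexity Analysis

In the next theorem, the learning rate and weights may depend on $N$, $T$ and $R$, but not on the objective.

**Theorem 3.** For every $A\ge1$ there are $c,N_0>0$ with the following property. Let $N\ge N_0$ and $T\ge N^5$. Suppose that Option I has $A$-linear speedup for some $\gamma>0$ and some real weights summing to one.

- **(a)** If the weights are nonnegative, or if $m=1$, then $R\ge cN^{3/2}T^{1/2}$, for every $p$.
- **(b)** If $p=3$, then $R\ge cN^{4/3}T^{1/3}$, for every $m$.
- **(c)** For every $p$ and $m$, we have $R\ge cN^{3/4}T^{1/4}$.

Proportional weights attain (a), as we verify after the proof of Corollary 2. The table summarizes the results.

| Method | Setting | Rounds for linear speedup |
|---|---|---|
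| Option I, nonnegative weights or $m=1$ | any $p$ | $\Theta(N^{3/2}T^{1/2})$ |
| Option I, best real weights | $p=3$, $m\ge2$ | $\Theta(N^{4/3}T^{1/3})$ |
| Option I, best real weights | $p,m\to\infty$ | $N^{3/4+o(1)}T^{1/4+o(1)}$ |
| FedAc (Yuan and Ma, 2020) | Lipschitz Hessian | $\tilde O(\max\{(NT)^{1/4},N^{1/2}T^{1/6}\})$ |
| Option II, harmonic weights | $p=3$, $m\ge2$ | $O(N^{4/9}T^{1/9})$ |
| Option II, Lagrange weights | $p,m\to\infty$ | $O(N^{3/10+o(1)}T^{1/10+o(1)})$ |

Here $p$ and $m$ are fixed before $N$ and $T$, and $o(1)$ tends to zero as $\min\{p,m\}\to\infty$.

## 5 Conclusion

Unequal batch sizes reduce the communication complexity of Local-SGD by a polynomial factor, and negative weights are necessary for this gain. We determined the optimal order for $p=3$ and the limiting exponents for large $p$ and $m$.

The exact exponents for intermediate $p$ remain open. Our lower bounds concern Option I with a constant learning rate and fixed weights, and we do not claim that Option II is optimal. All results are theoretical and assume convexity and a common data distribution.

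## Appendix: proofs

### A. Upper bounds

Let $\gamma\le1$ and $B=\sqrt{1+\tau}$. The map $\Phi_1$ is nonexpansive and the noise is centered. Hence SGD iterates $x_t$ started at $x$, with any batch size, satisfy

$$
\mathbb E\|x_t-\Phi_t(x)\|^2\le\gamma^2t. \tag{3}
$$

We first bound the derivatives of the deterministic trajectory.

**Lemma 4.** For $t\le k$ and $1\le j\le p$, we have $\|\nabla^j\Phi_t\|\le CB^{j-1}$.

*Proof.* Write $H=\nabla^2f(x)$ and $\|u\|_H^2=\langle u,Hu\rangle$. For a unit vector $e$ and every real $\theta$,

$$
0\le\nabla^2f(x+\theta e)[u,u]\le\|u\|_H^2+\theta\,\nabla^3f(x)[u,u,e]+\tfrac12\theta^2\|u\|^2 .
$$

Thus $|\nabla^3f(x)[u,u,e]|\le\sqrt2\|u\|_H\|u\|$. Polarizing for unit $u,v$ and then rescaling gives

$$
\|\nabla^3f(x)[u,v,\cdot]\|\le\|u\|_H\|v\|+\|u\|\|v\|_H. \tag{4}
$$

Let $H_t=\nabla^2f(\Phi_t(x))$. For a sequence $(u_t)$ define

$$
[u]=\max_{t\le k}\Big(\|u_t\|^2+\gamma\sum_{l<t}\|u_l\|_{H_l}^2\Big)^{1/2}.
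$$

We have $\|(I-\gamma H_t)u\|^2\le\|u\|^2-\gamma\|u\|_{H_t}^2$. By the triangle inequality, a recursion $u_{t+1}=(I-\gamma H_t)u_t+e_t$ therefore satisfies $[u]\le\|u_0\|+\sum_{t<k}\|e_t\|$.

Let $J_t$ be a $j$-th derivative of $\Phi_t$ in fixed unit directions. We show by induction that $[J]\le CB^{j-1}$. For $j=1$ the recursion holds with $e_t=0$.

For $j\ge2$ we have $J_0=0$. By the chain rule, $e_t$ is a sum of boundedly many terms $-\gamma\nabla^{n+1}f[J^1_t,\dots,J^n_t,\cdot]$, where $n\ge2$ and the orders of the derivatives $J^l$ sum to $j$.

If $n=2$, then (4) and Cauchy–Schwarz bound the sum of the norms over $t$ by $2\sqrt\tau\,[J^1][J^2]\le CB^{j-1}$. If $n\ge3$, that sum is at most $C\tau B^{j-n}\le CB^{j-1}$. ∎

Next we expand in the inverse batch size. Let $P_M$ be the transition operator of one SGD step with batch size $M$. Put

$$
\eta=\gamma B^4,\qquad |u|_s=\max_{1\le j\le s}B^{-j}\sup_x\|\nabla^ju(x)\|.
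$$

**Lemma 5.** Suppose $\eta\le1$, $1\le s\le p$, and $u\in C^s$ is real-valued with $|u|_s\le1$. For every $x$ and $t\le k$ there is a polynomial $\mathcal P$ of degree less than $s/2$ such that $\mathcal P(0)=u(\Phi_t(x))$ and

$$
|P_M^tu(x)-\mathcal P(1/M)|\le C\eta^{s/2}\quad\text{for all integers }M\ge1.
$$

*Proof.* Set $\delta=\gamma B$. Since $k\delta^2\le\eta$ and $\delta\le\eta$,

$$
k\delta^n\le\eta^{n-1}\qquad(n\ge2). \tag{5}
$$

We use induction on $s$. For $s=1$, inequality (3) gives $|P_M^tu-u\circ\Phi_t|\le\delta\sqrt k\le\eta^{1/2}$.

For $s\ge2$, telescope:

$$
P_M^tu-u\circ\Phi_t=\sum_{l<t}P_M^l\big(P_Mv_l-v_l\circ\Phi_1\big),\qquad v_l=u\circ\Phi_{t-1-l}. \tag{6}
$$

Lemma 4 and the chain rule give $|v_l|_s\le C$. Fix $v=v_l$ and let $\bar Z$ be the mean of $M$ noise samples at $x$. Taylor's theorem and $\mathbb E\|\bar Z\|^s\le1$ give, uniformly in $x$,

$$
P_Mv(x)-v(\Phi_1(x))=\sum_{n=2}^{s-1}\frac{(-\gamma)^n}{n!}\,\mathbb E\,\nabla^nv(\Phi_1(x))[\bar Z,\dots,\bar Z]+O(\delta^s).
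$$

Expand the sample means, and group the index tuples by their equality pattern, a partition $\pi$ of $\{1,\dots,n\}$. Partitions with a singleton contribute zero. The $n$-th expectation equals $B^n\sum_\pi c_\pi(1/M)g_\pi(x)$, where

$$
c_\pi(1/M)=\frac{M(M-1)\cdots(M-|\pi|+1)}{M^n},\qquad
g_\pi(x)=B^{-n}\,\mathbb E\,\nabla^nv(\Phi_1(x))[Z_{\pi(1)},\dots,Z_{\pi(n)}].
$$

Here each block of $\pi$ has its own independent noise sample at $x$.

Since $1\le|\pi|\le n/2$, the polynomial $c_\pi$ has degree at most $n-1$ and vanishes at zero. The function $g_\pi$ does not depend on $M$. Assumption 1(4), applied block by block, and the product rule give $\sup|g_\pi|+|g_\pi|_{s-n}\le C$.

Put $s'=s-2(n-1)\le s-n$. There are two cases.

- If $s'\le0$, the total contribution of this term to (6) is $O(k\delta^n)=O(\eta^{s/2})$, by (5).
- If $s'\ge1$, apply the induction hypothesis of order $s'$ to $P_M^lg_\pi$. After multiplication by $c_\pi$, this gives a polynomial that vanishes at zero and has degree less than $n-1+s'/2=s/2$. The total error is $O(k\delta^n\eta^{s'/2})=O(\eta^{s/2})$.

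The Taylor remainders contribute $O(k\delta^s)=O(\eta^{s-1})=O(\eta^{s/2})$. ∎

**Lemma 6.** Let the weights have order $s$, with $2\le s\le p$. Then $\hat x_r=\Phi_k(z_r)+b_r+n_r$, where $b_r$ is determined by $z_r$. Conditionally on the earlier rounds, $n_r$ is centered, and

$$
\|b_r\|\le\beta:=C\gamma^{s/2}(1+\tau)^{s-1/2},\qquad \mathbb E\|n_r\|^2\le V:=C\gamma\tau/N.
$$

*Proof.* The workers are conditionally independent, so (3) bounds the variance by $\gamma^2k\sum_iw_i^2$.

If $\eta\le1$, apply Lemma 5 to $u(x)=B\langle e,x\rangle$ for a unit vector $e$. By (1), $\sum_iw_i\mathcal P(1/M_i)=\mathcal P(0)$. Hence $\|b_r\|\le CB^{-1}\eta^{s/2}$, which is the claimed bound.

If $\eta>1$, then (3) already gives $\|b_r\|\le CB^{-1}\eta^{1/2}\le CB^{-1}\eta^{s/2}$. ∎

**Proof of Theorem 1.** Define

$$
y_r=\Phi_k(z_r),\quad e_r=b_r+n_r,\quad \Delta_r=f(y_r)-f^*,\quad \mathcal E=1+R^{2a}\beta^2+R^{2a-1}V,
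$$

with $y_0=\hat x_0$ and $e_0=0$. We use two standard inequalities:

$$
2\tau\big(f(\Phi_k(z))-f(u)\big)\le\|z-u\|^2-\|\Phi_k(z)-u\|^2, \tag{7}
$$

$$
f(y+e)-f^*\le2(f(y)-f^*)+\|e\|^2. \tag{8}
$$

The first is the sum of the one-step inequalities for gradient descent, whose function values decrease. The second follows from smoothness and $\|\nabla f\|^2\le2(f-f^*)$.

*Option I.* Let $q_r=y_r-x^*$ and $\bar q^2=\max_{r\le R}\mathbb E\|q_r\|^2$. Taking $u=x^*$ in (7) gives

$$
\mathbb E\|q_r\|^2+2\tau\mathbb E\Delta_r\le\mathbb E\|q_{r-1}\|^2+2\beta\bar q+\beta^2+V.
$$

Summing and solving for $\bar q$ yields $\bar q^2+\tau\sum_{r=1}^R\mathbb E\Delta_r\le C\mathcal E$. The $n_r$ are martingale differences, so

$$
\mathbb E\Big\|\frac1R\sum_re_r\Big\|^2\le2\beta^2+\frac{2V}R\le\frac{2\mathcal E}{R^2}.
$$

Convexity and (8) complete this case.

*Option II.* Let $t_r=(r+1)/2$ and $q_r=t_ry_r-(t_r-1)y_{r-1}-x^*$ for $r\ge1$, and define $\bar q$ as before. Take $u=(1-1/t_r)y_{r-1}+x^*/t_r$ in (7), and use convexity and $t_r^2-t_r\le t_{r-1}^2$. For $r\ge2$ this gives

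$$
\|q_r\|^2+2\tau t_r^2\Delta_r\le2\tau t_{r-1}^2\Delta_{r-1}+\big\|q_{r-1}+(t_r+t_{r-1}-1)e_{r-1}-(t_{r-1}-1)e_{r-2}\big\|^2 .
$$

For $r=1$ the left side is at most one.

We have $\mathbb E\langle q_{r-1},n_{r-1}\rangle=0$. Given the rounds before $r-2$, the vector $q_{r-1}$ is a $2t_{r-1}$-Lipschitz function of the centered vector $n_{r-2}$, because $\Phi_k$ is nonexpansive. Hence $|\mathbb E\langle q_{r-1},n_{r-2}\rangle|\le2t_{r-1}V$.

The expected left side thus increases by at most $C(r\beta\bar q+r^2\beta^2+r^2V)$ in round $r$. Summing and solving for $\bar q$ gives $\bar q^2+\tau R^2\mathbb E\Delta_R\le C\mathcal E$.

Let $y'$ be the noiseless result of the extra round. Apply (7) with $\tau/R$ in place of $\tau$ and with $u=y_R$:

$$
\mathbb Ef(y')-f^*\le\mathbb E\Delta_R+\frac{R(\beta^2+V)}{2\tau}\le\frac{C\mathcal E}{\tau R^2}.
$$

Lemma 6 with learning rate $\gamma/R$ gives $\mathbb E\|x_{\rm out}-y'\|^2\le(\beta^2+V)/R^2\le\mathcal E/R^5$. Now apply (8). ∎

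**Proof of Corollary 2.** Put $S=\sqrt{NT}\ge N^3$. Then $\tau R^a=S$ and $R^{2a-1}\gamma\tau=N$. With $j=3a(s-1)-s$, we have $R_a^j=N^sS^{s-1}$, and so

$$
R^{2a}\gamma^s\tau^{2s-1}=N^sS^{s-1}R^{-j}\le1.
$$

The conditions $S\ge N^3$ and $s\ge3$ imply $R_a^a\le S$. Hence $\tau\ge1/4$ and $1+\tau\le5\tau$. Finally, $j\le(3a-1)(s-1)$ implies $R^{3a-1}\ge S$. Substitute these facts into Theorem 1. ∎

For proportional weights, linearize $\nabla f$ at $\Phi_t(z_r)$ and use (3). The bias then grows by at most $\gamma^3t/2$ in step $t$, so one may take $\beta=\gamma\tau^2/4$ in the proof for Option I. With $\gamma=\sqrt{N/T}$ and $R\ge N^{3/2}T^{1/2}$, this gives $\mathcal E\le C$. It recovers the known upper bound that matches Theorem 3(a).

### B. Lower bounds

Assume that Option I has $A$-linear speedup, and put $\varepsilon=1/\sqrt{NT}$. Constants may now depend on $A$, but not on the auxiliary constants $K$ and $D$. The threshold $N_0$ is always chosen last.

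In every instance, the noise is $\mathcal N(0,\sigma^2)$ in the last coordinate. Taking $\sigma\le\sigma_0$, for a small constant $\sigma_0$, ensures Assumption 1(3) and 1(4).

Fix a smooth convex function $h$ with $\min h=h(0)=0$, with $h'=-1$ on $(-\infty,-\frac14]$, and with $h'=2$ on $[\frac14,\infty)$. Then $h(x)\ge|x|-\frac14$.

The increment of round $r$ enters $x_{\rm out}$ with coefficient $(R-r+1)/R$. These coefficients sum to at least $R/2$, and their squares sum to at least $R/3$.

We first show that linear speedup determines the scale of all parameters.

**Lemma 7.** There is a constant $\bar\omega$ such that

$$
\sum_i|w_i|\le\Big(N\sum_iw_i^2\Big)^{1/2}\le\bar\omega,\qquad \gamma\asymp\sqrt{N/T},\qquad \gamma\sqrt k\le C.
$$

*Proof.* Write $\omega=(N\sum_iw_i^2)^{1/2}\ge\sum_i|w_i|\ge1$. We use $f=\lambda h$ three times.

First start at $0$ with $\sigma=\sigma_0$. The output is a centered Gaussian with standard deviation at least $c\gamma T\varepsilon\omega$, plus a term of modulus at most $2\lambda\gamma T\omega$. For $\lambda$ a small constant multiple of $\varepsilon$, the expected error is at least $\lambda(c\gamma T\varepsilon\omega-\frac14)$. Hence $\gamma T\varepsilon\omega\le C$.

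Next start at $1$ with $\sigma=0$ and $\lambda=8A\varepsilon$. If $2\lambda\gamma T\le\frac12$, the error is at least $\lambda/4>A\varepsilon$. Hence $\gamma T\varepsilon\ge c$. This proves the first two claims.

Finally start at $0$ with $\sigma=\sigma_0$ and $\lambda=K/(\gamma T)$, for a constant $K\ge1$. Then $\mathbb E|z_r|\le CK$. The iterate $x^i_{r,t}$ is the sum of $z_r$, an independent centered Gaussian with standard deviation at least $c\gamma\sqrt t$, and a term bounded by $2K$.

When the Gaussian exceeds $|z_r|+2K+1$ in modulus, its sign determines whether $h'$ equals $2$ or $-1$. Therefore $|\mathbb Eh'(x^i_{r,t})-\frac12|\le CK/(\gamma\sqrt{t+1})$, and

$$
\Big|\frac1k\sum_{t<k}\sum_iw_i\mathbb Eh'(x^i_{r,t})-\frac12\Big|\le\frac{CK}{\gamma\sqrt k}.
$$

If the right side were at most $\frac14$, we would have $\mathbb Ex_{\rm out}\le-K/8$. The error would be at least $\lambda(K/8-\frac14)$, which exceeds $A\varepsilon$ for a large constant $K$. Hence $\gamma\sqrt k\le C$. ∎

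In particular,

$$
\gamma T\asymp1/\varepsilon,\qquad\gamma^2T\asymp N,\qquad R\asymp\sqrt{NT}/\tau. \tag{9}
$$

The next lemma converts dispersion in one coordinate into drift in another. Let $U$ be smooth, even and convex, with derivatives of orders $2,\dots,p+1$ bounded by $\frac12$. Write $\tilde v^i_{r,t}$ for the run of Option I on $U$ from $0$, and $\tilde z_r$ for its starting point in round $r$.

**Lemma 8.** Let $0<\mu,\rho\le1$ and $\tau\mu\le C_1$. Suppose that:

- **(P1)** $\|\tilde v^i_{r,t}\|_{L^4}\le C_1\rho$ for all $i,r,t$.
- **(P2)** For every $\delta$, adding a term of $L^4$ norm at most $\gamma\mu\delta$ to each local update changes each iterate by at most $C_1\delta$ in $L^4$.
- **(P3)** The numbers $\frac1k\sum_{t<k}\sum_iw_i\mathbb E(\tilde v^i_{r,t})^2$, for $r\le R$, have a common sign and modulus at least $\rho^2/C_1$.

Then $\gamma T\mu\rho^2\le C$, where $C$ and $N_0$ may depend on $C_1$.

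*Proof.* Mollify $\max\{|t|,\frac14\}$ to obtain a smooth even convex function $\psi$ that is constant near zero and equals $|t|$ for $|t|\ge\frac12$. Define

$$
F(u,v)=D\,\psi\big(\sqrt{u^2+v^2}/D\big)-u.
$$

This function is smooth, convex and nonnegative, and it vanishes on $\{v=0,\ u\ge D/2\}$. For $D\ge1$, its derivatives of orders $2,\dots,p+1$ are $O(1/D)$.

Let $1\ll K\ll D$ be constants, and suppose that $\gamma T\mu\rho^2\ge KD^2$. Consider

$$
f(u,v)=U(v)+\mu'F(u,v)+\lambda h(u-D),\qquad \mu'=\frac{KD^2}{\gamma T\rho^2}\le\mu,\qquad\lambda=\frac{c_2K}{\gamma T},
$$

where $c_2\le1$ is a small constant. Start at the minimizer $(D,0)$. Assumption 1 holds for large $D$ and $N$.

Put $\Gamma(u,v)=\partial_uF(u,0)-\partial_uF(u,v)$, so that $|\Gamma|\le2$. Evenness in $v$ and Taylor's theorem give, everywhere,

$$
|\partial_vF|\le\frac{C|v|}D,\qquad|\Gamma|\le\frac{Cv^2}{D^2},\qquad\Big|\Gamma-\frac{v^2}{2D^2}\Big|\le\frac{Cv^2(|u-D|+|v|)}{D^3}. \tag{10}
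$$

We study the modified run in which $\partial_uF$ is replaced by $-\Gamma$. It coincides with the true run unless some iterate has $u<D/2$.

By (P2) and (10), $\max\|v-\tilde v\|_{L^4}\le(C/D)\max\|v\|_{L^4}$, where the maxima are over all iterates. For large $D$, (P1) then gives

$$
\|v\|_{L^4}\le C\rho,\qquad\|v-\tilde v\|_{L^4}\le C\rho/D.
$$

Each local increment $\gamma\mu'\Gamma-\gamma\lambda h'$ of $u$ consequently has $L^2$ norm at most $CK/T$. Thus $\max_r|\hat u_r-D|$ has $L^2$ norm at most $CK$. Within one round, a local $u$ moves by at most $2\tau(\mu+\lambda)\le CK$. It follows that every iterate has $\|u-D\|_{L^2}\le CK$, and that the two runs differ with probability at most $CK/D$.

By the last estimate in (10), an expected local increment equals

$$
\frac K{2T\rho^2}\,\mathbb E\tilde v^2+O\Big(\frac{K^2}{TD}+\frac{c_2K}T\Big).
$$

For small $c_2$ and small $K/D$, condition (P3) yields $|\mathbb Eu_{\rm out}-D|\ge cK$. Since $\|u_{\rm out}-D\|_{L^2}\le CK$, the Paley–Zygmund inequality gives $\mathbb P(|u_{\rm out}-D|\ge cK)\ge c$.

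For small $K/D$, the same conclusion holds for the true run. Its expected error is then at least $c\lambda(cK-\frac14)$. By (9), this exceeds $A\varepsilon$ for large $K$, a contradiction. ∎

**Proof of Theorem 3(a).** We prove the bound whenever

$$
\ell(w):=\sum_iw_i/M_i\ge c_0
$$

for a fixed $c_0>0$. Both cases in (a) satisfy this with $c_0=1/\max\mathcal M$.

By (9), it suffices to show $\tau\le C/N$. We may assume $\tau\ge1/N$, so that $k=\tau/\gamma\ge cN$. Take

$$
U(v)=\frac\mu2v^2,\qquad\mu=\frac1{2(1+\tau)},\qquad\rho=\sigma\gamma\sqrt k.
$$

By Lemma 7, a small constant $\sigma$ ensures $\rho\le\frac18$. The run on $U$ has the form

$$
\tilde v^i_{r,t}=(1-\gamma\mu)^t\tilde z_r+\zeta^i_{r,t},\qquad\zeta^i_{r,t}\sim\mathcal N\Big(0,\frac{\rho^2\vartheta_t}{M_i}\Big),\qquad\frac t{4k}\le\vartheta_t\le\frac tk, \tag{11}
$$

where $\zeta^i_{r,t}$ depends only on the noise of worker $i$ in round $r$.

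The sequence $\tilde z_r$ is a Gaussian autoregression. Its coefficient lies in $[0,e^{-\tau\mu}]$ and its innovation variance is at most $C\rho^2/N$. Since $N\tau\mu\ge\frac14$, condition (P1) holds.

A perturbation contracts by $1-\gamma\mu$ at each step. It is multiplied by a weight only once, because after one merge it is common to all workers. This gives (P2), and the same bound holds in $L^\infty$.

Finally, (11) gives $\sum_iw_i\mathbb E(\tilde v^i_{r,t})^2\ge\rho^2\vartheta_t\ell(w)$, which proves (P3).

Lemma 8 and (9) now imply $N\tau/(1+\tau)\le C$. For large $N$, this forces $\tau\le C/N$. ∎

**Proof of Theorem 3(b).** We show that weights which escape part (a) can trap the iterates away from the minimizer.

Suppose $R\le c_3N^{4/3}T^{1/3}$ for a small constant $c_3$. Since $T\ge N^5$, (9) gives $\tau\ge1$. Keep $U$, $\mu$, $\rho$ and (11) from part (a). Now $\tau\mu\in[\frac14,\frac12]$ and $\rho\asymp\sqrt{N/R}$.

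*Step 1: a nonnegative function with a negative weighted mean.* The signed measure

$$
\nu=\frac1k\sum_{t<k}\sum_iw_i\,\mathcal N(0,\vartheta_t/M_i)
$$

has mass one, and $|\nu|([-\theta,\theta])\le C(\theta+1/k)$. Since $k\ge1/\gamma$ is large, we can fix a constant $\theta$ that makes this at most $\frac14$.

If $\ell(w)\ge\theta^2/4$, the proof of (a) applies and gives a stronger bound. Otherwise, the identity $(y^2-\theta^2)_+=y^2-\theta^2+(\theta^2-y^2)_+$ gives

$$
\int(y^2-\theta^2)_+\,d\nu\le-\theta^2/2.
$$

Since $\int(1+y^4)\,d|\nu|\le4\bar\omega$, truncation and smoothing produce a fixed function $g\in C_c^\infty$ with

$$
g\ge0,\qquad\int g\,d\nu\le-c_1,\qquad c_1=\theta^2/4.
$$

*Step 2: the objective.* Choose smooth functions $\chi_1,\chi_2$ as follows.

- $\chi_1$ is supported in $[-3,3]$, is convex on $(-\infty,2]$, and has $\chi_1'=1$ on $[-1,2]$.
- $\chi_2$ is convex, vanishes on $(-\infty,-4]$, and is affine on $[4,\infty)$. It satisfies $\chi_2'(1)\le c_1/(8\bar\omega)$, $\chi_2''>0$ on $[-3,3]$, and $\chi_2''>\|\chi_1''\|_\infty\|g\|_\infty$ on $[2,3]$.

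Let $G(y_1,y_2)=\chi_1(y_1)g(y_2)+\chi_2(y_1)$. Its derivatives of each positive order are bounded. We have $\partial_1^2G\ge c$ on the strip $|y_1|\le3$, and $G=\chi_2(y_1)$ elsewhere. Hence $G+Cy_2^2$ is convex. Define

$$
f(u,v)=\frac\mu2v^2+b\rho^2G\Big(\frac u\rho,\frac v\rho\Big)+\lambda h(u+1),\qquad b=\frac K{\gamma T\rho},\qquad\lambda=\frac{c_1b\rho}{16},
$$

and start at $(0,0)$. Choose the constant $K$ so that $\lambda>4A\varepsilon$. By (9),

$$
\iota:=b\tau\le\frac{CK}{\sqrt{NR}},\qquad\frac b{\rho^2}\le CKc_3^{3/2}.
$$

Since $b/\mu\le4\iota$, the sum of the first two terms of $f$ is convex for large $N$. For small $c_3$, the second estimate ensures that the derivatives of $f$ of orders two to four are bounded by one.

The sum of the first two terms has zero value and zero gradient at $(-1,0)$. This point is therefore a minimizer, and Assumption 1 holds with $p=3$. Moreover, $f-f^*\ge\lambda/2$ whenever $u\ge-\frac14$.

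*Step 3: the iterates stay trapped.* The $L^\infty$ form of (P2) gives $|v-\tilde v|\le C\iota\rho$. During one round, every local or merged $u$ moves by at most $C\iota\rho$.

If round $r$ starts with $|u|\le\rho/2$, all its local iterates satisfy $|u|\le\rho$. Using (11), we get

$$
\hat u_r-\hat u_{r-1}\ge\iota\rho\Big(-\Xi_r-\frac{C|\tilde z_r|}\rho-C\iota-\frac{c_1}4\Big),\qquad
\Xi_r=\frac1k\sum_{t<k}\sum_iw_i\,g\Big(\frac{\zeta^i_{r,t}}\rho\Big). \tag{12}
$$

The variables $\Xi_r$ are independent, are bounded by a constant, and have mean at most $-c_1$.

Suppose that $\hat u$ falls below $-\rho/2$. Consider the rounds between the first such time and the last earlier time with $\hat u\ge0$. There are $n\ge c/\iota$ of them, (12) applies to each, and their total increment is negative. Over this window, either the average of $\Xi_r$ exceeds $-3c_1/4$, or $\sum_r\tilde z_r^2\ge cn\rho^2$.

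For a fixed window, the first event has probability at most $e^{-cn}$, by Hoeffding's inequality. The Gaussian vector $(\tilde z_r)$ has covariance of operator norm at most $C\rho^2/N$, since its autoregression coefficient is at most $e^{-1/4}$. For large $N$, the second event thus has probability at most $\mathbb P(\chi^2_n\ge4n)\le e^{-n/2}$.

A union bound over windows bounds the escape probability by $2R^2e^{-c\sqrt{NR}/K}$. For large $N$ this is at most $\frac12$, uniformly in $R$. Without escape, $u_{\rm out}\ge-\frac14$. The expected error is therefore at least $\lambda/4>A\varepsilon$, a contradiction. ∎

**Proof of Theorem 3(c).** We use a quartic potential, for which no choice of weights can cancel the dispersion.

Put $\Lambda=\log(2\bar\omega)$. For $\kappa\ge0$, define

$$
dY_t=-\Lambda(Y_t+\kappa Y_t^3)\,dt+dW_t,\qquad Y_0=0,\qquad\phi(\kappa)=\int_0^1\mathbb EY_t^2\,dt.
$$

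Itô's formula gives $\mathbb EY_t^4\le3$ on $[0,1]$ and

$$
\tfrac d{dt}\mathbb EY_t^2=1-2\Lambda\mathbb EY_t^2-2\Lambda\kappa\mathbb EY_t^4.
$$

Hence $|\phi(\kappa)-\phi(0)|\le C\kappa$ and $\phi(\kappa)\le C\kappa^{-1/2}$. The function $y\mapsto\phi(e^y)-\phi(e^{y+1})$ is therefore integrable, with integral $\phi(0)>0$. Its Fourier transform is nonzero near the origin.

A relation $\sum_Ma_M\phi(\kappa/M)\equiv0$ would thus force $\sum_Ma_MM^{-\mathrm i\xi}=0$ for all small real $\xi$, and hence $a_M=0$ for all $M$. So the functions $\phi(\cdot/M)$, $M\in\mathcal M$, are linearly independent. Choose a set $\mathcal K$ of $m$ points at which their evaluation matrix is invertible. For any weights summing to one, some $\kappa\in\mathcal K$ then satisfies

$$
\Big|\sum_i\frac{w_i}{M_i}\,\phi\Big(\frac\kappa{M_i}\Big)\Big|\ge c. \tag{13}
$$

Fix a smooth even convex function $Q$ that equals $v^4/4$ on $[-1,1]$ and has a compactly supported second derivative. Set

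$$
\mu=\Lambda/\tau,\qquad\rho=\sigma\gamma\sqrt k,\qquad U(v)=\frac\mu2v^2+\frac{\kappa\mu}{\rho^2}Q(v).
$$

Suppose $R\le c_4N^{3/4}T^{1/4}$. By (9), $\gamma\tau^2\ge c/c_4^2$. For any fixed $\sigma$, a small $c_4$ makes both $\mu$ and $\mu/\rho^2=\Lambda/(\sigma^2\gamma\tau^2)$ small. Then $U$ has the derivative bounds required by Lemma 8.

Each local step contracts distances by $1-\gamma\mu$. A full round, including the merge, contracts them by $\bar\omega e^{-\Lambda}=\frac12$. This proves (P2).

Local runs started at zero are independent and symmetric, and their fourth moments are at most $3\rho^4$. Therefore

$$
\|\tilde z_{r+1}\|_{L^4}\le\tfrac12\|\tilde z_r\|_{L^4}+C\rho/\sqrt N.
$$

This proves (P1). It also shows that restarting a round from zero changes the quantity in (P3) by only $O(\rho^2/\sqrt N)$.

For a local run started at zero, $\tilde v/\rho$ is the Euler scheme with step $1/k$ for

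$$
dY=-\Lambda(Y+\kappa Y^3)\,dt+M_i^{-1/2}dW,
$$

until it leaves $[-1/\rho,1/\rho]$. As $k\to\infty$ and $\rho\to0$, it converges in law to this diffusion, by localizing the standard convergence theorem for Lipschitz drifts. The bounded fourth moments imply that its time-averaged second moment converges to $M_i^{-1}\phi(\kappa/M_i)$.

By Lemma 7, $\rho\le C\sigma$, and $k\ge1/\gamma$ is large for large $N$. Choose $\sigma$ small, then $c_4$ small, and then $N_0$ large. Now (13) gives (P3).

Lemma 8 therefore bounds $\gamma T\mu\rho^2=\Lambda\sigma^2\gamma^2T\asymp N$ by a constant. This is impossible for large $N$, which completes the proof. ∎
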